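# Multicalibration with a Known Marginal Is Universal: A Limit to the Sample Complexity Theory for Two Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In realizable multiaccuracy and multicalibration, labels come from a source class $S$ and the learned model is audited by a distinguisher class $B$. Hu and Peale (2023) characterized the distribution-free sample complexity of both tasks by the mutual fat-shattering dimension. Hu, Peale, and Reingold (2022) characterized multiaccuracy under a known marginal by a metric entropy. We show that the remaining case, multicalibration under a known marginal, has no characterization of this kind by *any* complexity measure.

The reason is that this case is *universal*. Take any finite statistical task with a known marginal and binary labels, and erase each of its data points with probability $1/2$. We construct binary classes $S,B$ for which multicalibration under the uniform distribution has the same optimal failure probability, up to an arbitrarily small difference. This holds at all sample sizes in a prescribed finite range and all error bounds in $[0,1/50]$.

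It follows that confidence cannot be amplified and that the dependence on the failure probability can be arbitrarily steep. The union of two classes that each need no data can be as hard as learning the source outright. Randomized models can be unboundedly cheaper than deterministic ones.

## 1 Introduction

A central goal of learning theory is to read the sample complexity of a task from a complexity measure of its hypothesis class. The VC dimension does this for PAC learning, and metric entropy does it when the marginal distribution is known (Benedek and Itai, 1991). Such theorems also have structural consequences. The measure does not depend on the failure probability $\delta$, so a class that is cheap to learn with probability $0.99$ is cheap to learn with probability $0.999$. The measure behaves well under unions, so two cheap classes can be learned together.

Hu and Peale (2023) extended this program to tasks with two classes. One of their main applications is to *multiaccuracy* and *multicalibration* (Hébert-Johnson et al., 2018; Kim et al., 2019). Here the labels have conditional mean $s$ for an unknown $s\in S$. A model $f$ is multiaccurate if the residual $s-f$ is nearly uncorrelated with every $b\in B$. It is multicalibrated if this also holds within the level sets of $f$. Three of the four resulting problems have been characterized.

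| | Distribution-free | Distribution-specific |
|---|---|---|
| Multiaccuracy | mutual fat-shattering dimension (Hu and Peale, 2023) | metric entropy (Hu, Peale, and Reingold, 2022) |
| Multicalibration | mutual fat-shattering dimension (Hu and Peale, 2023) | **no characterization (this work)** |

For the fourth problem, Hu and Peale give an example in which multiaccuracy needs no data and multicalibration needs many data points. So the entropy that governs multiaccuracy is the wrong measure for multicalibration. Their example leaves open whether a right measure exists. We show that it does not, because both structural consequences above are false.

### 1.1 Encoding a Task as Multicalibration

The multiaccurate models for a given source form a convex set. The multicalibrated ones need not, and we show that they can encode an arbitrary set of acceptable answers.

Let $A$ be the set of possible answers to some task. We give each individual a sign $q_a$ for every $a\in A$, and represent the answer $a$ by the model $q_a/2$. We let $B$ contain every binary distinguisher that the intended solutions pass. The difficulty is to rule out unintended solutions, such as averages or patchworks of the intended ones.

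To do so, we replace each possible truth by many sources that carry independent noise. If one model is multicalibrated for more than a constant number of them, then every thresholding of the model must be close to an affine function that involves only the acceptable $q_a$. A known bias in the labels makes some thresholding nonconstant. A nonconstant Boolean function that is nearly affine has a dominant coordinate, and that coordinate names an acceptable answer.

### 1.2 Our Contributions

All of our examples use total binary classes and the uniform distribution on a finite set.

**Universality.** Distribution-specific multicalibration simulates every finite task with a known marginal and binary labels (Theorem 3.1). The only cost is that a fraction $\kappa$ of the data is erased. The simulation holds for all $\varepsilon\in[0,\kappa/25]$ at once. In all these instances, a calibrated and multiaccurate model is available without data.

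**No Confidence Amplification.** For every $k\ge2$, there are instances in which no data is needed for *exact* multicalibration with probability $1-1/k$. Yet error $1/25$ with probability $1-1/(2k)$ needs $\log|S|-O(\log k)$ data points, with $|S|$ arbitrarily large (Corollary 4.1). Up to a constant factor, that many suffice to learn the source itself. We can also prescribe the growth in $1/\delta$ (Corollary 4.2).

**No Closure under Unions.** The same jump from $0$ to $\log|S|-O(1)$ occurs for a union of two source classes, and for a union of two distinguisher classes. Both jumps persist for randomized models (Corollary 4.3).

**Randomized versus Deterministic Models.** An exactly multicalibrated randomized model can be available without data while deterministic models need $\log|S|-O(1)$ data points (Corollary 4.4).

**No Characterization.** No complexity measure characterizes the task in the sense in which the other three are characterized (Theorem 4.5). We also show that the reduction of Hu and Peale survives if one takes the worst case over sign changes of $B$ (Proposition 5.1).

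Our domains and distinguisher classes are much larger than $S$. The results limit general theorems and leave room for sharp bounds on particular classes.

### 1.3 Related Work

The closest result is the example of Hu and Peale (2023, Lemma C.4 and Remark C.1) mentioned above. We borrow from it the device of using a known label bias to split the level sets of the model. Hu, Peale, and Reingold (2022) show that *agnostic* multiaccuracy can become harder when distinguishers are removed.

Without a source class, Collina et al. (2026) determine the minimax rate of multicalibration for finite group families. Noarov and Roth (2026) show that deterministic models attain that rate. Lu, Noarov, and Roth (2026) find a polynomial gap between deterministic and randomized models for calibrated multiaccuracy. With a source class and a known marginal, we find an unbounded gap for multicalibration itself.

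Characterizations have been ruled out for other learning problems by set-theoretic independence (Ben-David et al., 2019) and by arbitrarily slow rates in $\varepsilon$ (Lechner and Ben-David, 2024). Our obstruction appears on finite domains at a fixed $\varepsilon$.

Representing answers by coordinates follows the long code of Bellare, Goldreich, and Sudan (1998). The principle that nearly affine Boolean functions are nearly dictators is due to Friedgut, Kalai, and Naor (2002); we prove the weak form that we need. Summing over all label sequences in the lower bound follows Benedek and Itai (1991).

### 1.4 Paper Organization

Section 2 gives definitions. Section 3 proves universality, and Section 4 derives its consequences. Section 5 gives the positive result. Two helper lemmas are in Appendix A.

## 2 Preliminaries

Domains are finite and logarithms are base 2. For $t\in[-1,1]$, $\mathsf{Ber}^*(t)$ is the distribution on $\{-1,1\}$ with mean $t$. We set $\mathsf{sign}(0)=1$. For a linear space $W$ of functions on $(X,\mu)$, we write $b\perp W$ if $\mathbb E[bw]=0$ for all $w\in W$, and we let
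$$\mathsf{dist}(\psi,W):=\min_{w\in W}\mathbb E|\psi-w|.$$

### 2.1 Multiaccuracy and Multicalibration

Let $\mu$ be a distribution on $X$ and let $S,B\subseteq[-1,1]^X$. For $s\in S$ and a *model* $f:X\to[-1,1]$, define
$$\mathsf{MA\text{-}error}_{s,B}(f):=\sup_{b\in B}\big|\mathbb E[(s-f)b]\big|,$$
$$\mathsf{MC\text{-}error}_{s,B}(f):=\sup_{b\in B}\sum_v\big|\mathbb E[(s-f)\,b\,\mathbf 1(f=v)]\big|.$$
The model is *calibrated* if the second error is zero for $B=\{1\}$.

A learner knows $\mu,S,B$ and may use randomness. It receives i.i.d. pairs $(x,y)\in X\times[-1,1]$ with $x\sim\mu$ and $\mathbb E[y|x]=s(x)$. For binary $s$, this forces $y=s(x)$. Following Hu and Peale, $\#\mathsf{MC}^{(\mu)}(S,B,\varepsilon,\delta)$ is the least sample size at which some learner achieves multicalibration error at most $\varepsilon$ with probability at least $1-\delta$, for all such data distributions. We define $\#\mathsf{MA}^{(\mu)}$ in the same way.

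A *randomized model* assigns to each $x$ a finitely supported distribution on $[-1,1]$. Its errors are given by the same formulas, with the expectation also taken over the prediction. Models are deterministic unless we say otherwise.

For either kind of model and any $\sigma:[-1,1]\to\{-1,1\}$, let
$$h_\sigma(x):=\mathbb E[\sigma(f)\mid x],\qquad \tilde h_\sigma(x):=\mathbb E[f\sigma(f)\mid x].$$
Choosing a sign for each level set gives
$$\mathsf{MC\text{-}error}_{s,B}(f)=\max_\sigma\,\sup_{b\in B}\,\mathbb E\big[(sh_\sigma-\tilde h_\sigma)\,b\big].\tag{1}$$

### 2.2 Finite Tasks

**Definition 2.1 (Finite task).** A finite task $\mathcal T$ consists of:

- nonempty finite sets $Z$, $\Theta$, and $A$;
- a distribution $\nu$ on $Z$ with rational probabilities;
- for each $\theta\in\Theta$, a rational-valued function $p_\theta:Z\to[-1,1]$ and a possibly empty set $A_\theta\subseteq A$ of *admissible answers*.

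Under $\theta$, a data point is $(z,y)$ with $z\sim\nu$ and $y\sim\mathsf{Ber}^*(p_\theta(z))$. A learner fails if its answer is outside $A_\theta$.

Suppose that each of $n$ independent data points is replaced by $\bot$ independently with probability $\kappa$. We write $\mathsf{fail}_n(\mathcal T,\kappa)$ for the minimum over learners of the maximum over $\theta$ of the failure probability. The minimum exists by compactness.

The admissible sets are arbitrary. Thus the definition covers proper and improper learning of a finite class under a known marginal, sample-based property testing, and parameter estimation.

## 3 Universality of Distribution-Specific Multicalibration

**Theorem 3.1.** *Let $\mathcal T$ be a finite task, let $\kappa\in(0,1]$ be rational, and let $M$ be a positive integer. There are a finite set $X$ with uniform distribution $\mu$ and classes $S,B\subseteq\{-1,1\}^X$, with $|S|=M|\Theta|$ and $1\in B=-B$, such that the following hold for every $n\ge0$.*

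1. *Some learner with $n$ data points achieves multicalibration error $0$ with probability at least $1-\mathsf{fail}_n(\mathcal T,\kappa)$, for every $s\in S$.*
2. *For every learner with $n$ data points, there is $s\in S$ for which its multicalibration error exceeds $\kappa/25$ with probability at least*
$$\mathsf{fail}_n(\mathcal T,\kappa)-\sqrt{2^{n+32}/M}.$$

*Moreover, one fixed model is calibrated and has multiaccuracy error $0$ for all $s\in S$. One fixed randomized model has multicalibration error $0$ for all $s\in S$.*

In particular, suppose the erased task has finite sample complexity $N$ at failure probability $\delta$. Then for large $M$,
$$\#\mathsf{MC}^{(\mu)}(S,B,\varepsilon,\delta)=N\qquad\text{for all }\varepsilon\in[0,\kappa/25].$$

For tasks with a unique correct answer, such as hypothesis testing, a variant of the construction also handles randomized models.

**Theorem 3.2.** *If $|A_\theta|\le1$ for all $\theta$, then Theorem 3.1 holds with its last sentence removed and with item 2 extended to learners that output randomized models.*

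**Remark 3.1.** Since $1\in B=-B$, replacing each $b$ by the group indicator $(1+b)/2$ multiplies the errors by a factor in $[1/2,1]$. Both theorems therefore hold for multicalibration over subpopulations, with $\kappa/50$ in place of $\kappa/25$.

### 3.1 The Construction

Let $J:=\Theta\times\{1,\dots,M\}$. We call the first coordinate $\theta(j)$ the *type* of $j\in J$.

We first define a random *visible part* $\xi$. It records one of the six regions below and a vector $(q_a)_{a\in A}$. In region $D$, it also records $z\sim\nu$ and an independent uniform sign $u$.

| Region | Probability | $q_a$ | $\bar q$ | $g_\theta$ |
|---|---|---|---|---|
| data region $D$ | $1-\kappa$ | $0$ | $0$ | $u\,p_\theta(z)$ |
| cube $Q$ | $\kappa/4$ | independent uniform signs | $0$ | $0$ |
| poles $P_\pm$ | $\kappa/4$ each | $\pm1$ | $\pm1$ | $\pm1/2$ |
| ballast $G_\pm$ | $\kappa/8$ each | $\pm1$ | $\pm1$ | $\pm1$ |

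The last two columns define further functions of $\xi$. Outside $D$, the function $g_\theta$ does not depend on $\theta$, and we call it $g$. The ballast serves only to make the intended models calibrated.

Given $\xi$, draw independent signs $s_j\sim\mathsf{Ber}^*(g_{\theta(j)}(\xi))$ for $j\in J$. Let $\Omega$ be the set of outcomes $(\xi,(s_j)_{j\in J})$ that have positive probability. All probabilities are rational.

Let $\chi$ be the indicator of the complement of $D$. Define
$$\Gamma_\theta:=\begin{cases}\{q_a:a\in A_\theta\}\cup\{\bar q\}&\text{for Theorem 3.1,}\\ \{q_a:a\in A_\theta\}&\text{for Theorem 3.2.}\end{cases}$$
Let $W$ be the span of the following functions, over all $j\in J$:
$$s_j\mathbf 1_D,\qquad s_j\chi-\tfrac12q\quad\big(q\in\{q_a\}_{a\in A}\cup\{\bar q\}\big),\qquad s_jq-\tfrac12\chi\quad\big(q\in\Gamma_{\theta(j)}\big).\tag{2}$$

The domain $X$ consists of $K\Pr[\omega]$ copies of each $\omega\in\Omega$, where $K$ is given by Lemma A.1 with $\zeta=\kappa/600$. Functions on $\Omega$ become functions on $X$, and they keep their joint distribution under the uniform $\mu$. Finally, let
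$$S:=\{s_j:j\in J\},\qquad B:=\{b\in\{-1,1\}^X:b\perp W\}.$$
The $s_j$ are distinct because they are independent on $Q$, so $|S|=M|\Theta|$.

We call a model *good for $j$* if its multicalibration error for $s_j$ is at most $\kappa/25$. Since $1/25+1/600=1/24$, Lemma A.1 and (1) show that a model good for $j$ satisfies
$$\mathsf{dist}(s_jh_\sigma-\tilde h_\sigma,\,W)\le\kappa/24\qquad\text{for every }\sigma.\tag{3}$$

We write $\mathbb E_Q$, $\mathbb E_+$, $\mathbb E_-$ for expectations conditioned on $Q$, $P_+$, $P_-$.

### 3.2 Upper Bound

For $q\in\{q_a\}_{a\in A}\cup\{\bar q\}$, let $f_q$ be the model that predicts $0$ on $D$ and otherwise predicts $\pm1/2$ with probability $(1\pm q)/2$. Thus $f_a:=f_{q_a}=q_a/2$ is deterministic, and $f_{\bar q}$ is randomized.

**Claim 3.3.** *We have $1\in B$. For every $j$, each $f_q$ is calibrated and has multiaccuracy error $0$ for $s_j$. If $q\in\Gamma_{\theta(j)}$, then its multicalibration error is also $0$.*

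*Proof.* The residual of $f_q$ at level $0$ is $s_j\mathbf 1_D$. Its residuals at the levels $\pm1/2$ are
$$\big(s_j\mp\tfrac12\big)\,\frac{\chi\pm q}2=\tfrac12\big(s_j\chi-\tfrac12q\big)\pm\tfrac12\big(s_jq-\tfrac12\chi\big).$$
The sum of the three residuals lies in $W$. When $q\in\Gamma_{\theta(j)}$, each of them lies in $W$. This proves the statements about the two errors.

The first two kinds of function in (2) have mean zero by symmetry. For every $q$, whether or not it lies in $\Gamma_{\theta(j)}$,
$$\mathbb E[s_jq]=2\cdot\tfrac\kappa4\cdot\tfrac12+2\cdot\tfrac\kappa8=\tfrac12\mathbb E[\chi].$$
Hence $1\perp W$ and every $f_q$ is calibrated. ∎

*Proof of Theorems 3.1 and 3.2, except for item 2.* Given a data point $(x,y)$, the learner forms $(z,uy)$ if $x\in D$, and $\bot$ otherwise. For the source $s_j$, these are distributed as the erased data of $\mathcal T$ under $\theta(j)$. The learner runs an optimal learner for that task, obtains an answer $a$, and outputs $f_a$. By Claim 3.3, the error is zero whenever $a$ is admissible. The two fixed models are any $f_a$ and, for Theorem 3.1, $f_{\bar q}$. ∎

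### 3.3 Lower Bound

We decode an answer $a(f)$ from any model $f$ in two steps, breaking ties by a fixed rule.

1. Among the thresholds $\sigma(v)=\mathsf{sign}(v-\tau)$ with $\tau\in[-1,1]$, choose one that maximizes $\mathbb E_+h_\sigma-\mathbb E_-h_\sigma$.
2. Let $a(f)$ be an answer that maximizes $|\mathbb E_Q[h_\sigma q_a]|$.

The decoder does not use the admissible sets.

**Lemma 3.4 (Decoding).** *Let $f$ be a model in the construction for Theorem 3.1, or a possibly randomized model in the construction for Theorem 3.2. If $a(f)\notin A_\theta$, then $f$ is good for at most $2^{30}$ indices of type $\theta$.*

We finish the theorems using this lemma, and prove the lemma in the next two subsections.

*Proof of item 2 in Theorems 3.1 and 3.2.* Let $L$ be a multicalibration learner. We build a learner $L'$ for the erased task. It converts each of its data points as follows.

- Given $\bot$, it draws $x$ from $\mu$ conditioned on $x\notin D$, and draws a fresh label $y\sim\mathsf{Ber}^*(g(x))$.
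- Given $(z,y')$, it draws a uniform sign $u$, draws $x$ from $\mu$ conditioned on $(D,z,u)$, and sets $y=uy'$.

It then runs $L$ to obtain $f$, and answers $a(f)$.

Fix $\theta$. The converted individuals $\mathbf x=(x_1,\dots,x_n)$ have law $\mu^n$. Given $\mathbf x$, the converted labels have law
$$\pi_{\mathbf x}(\mathbf y):=\prod_{i=1}^n\frac{1+y_i\,g_\theta(x_i)}2.$$
Let $\hat\pi_{\mathbf x}(\mathbf y)$ be the fraction of indices $j$ of type $\theta$ with $(s_j(x_1),\dots,s_j(x_n))=\mathbf y$. Given the visible parts of $\mathbf x$, these $M$ label vectors are independent with law $\pi_{\mathbf x}$. By the variance bound and Cauchy–Schwarz,
$$\mathbb E_{\mathbf x}\sum_{\mathbf y}|\hat\pi_{\mathbf x}(\mathbf y)-\pi_{\mathbf x}(\mathbf y)|\le\mathbb E_{\mathbf x}\sum_{\mathbf y}\sqrt{\pi_{\mathbf x}(\mathbf y)/M}\le t:=\sqrt{2^n/M}.$$

Average the success probability of $L$ over the sources of type $\theta$. For fixed $\mathbf x$, $\mathbf y$, and $f$, consider the fraction of these sources that produce $\mathbf y$ and for which $f$ is good. This fraction is always at most $\hat\pi_{\mathbf x}(\mathbf y)$. By Lemma 3.4, it is at most $2^{30}/M$ when $a(f)\notin A_\theta$. So the average is at most
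$$\mathbb E_{\mathbf x}\sum_{\mathbf y}\Big(\hat\pi_{\mathbf x}(\mathbf y)\Pr\big[a(L(\mathbf x,\mathbf y))\in A_\theta\big]+\frac{2^{30}}M\Big)\le\Pr_\theta[L'\text{ succeeds}]+t+2^{30}t^2.$$

For some $\theta$, the learner $L'$ fails with probability at least $\mathsf{fail}_n(\mathcal T,\kappa)$. If $t\le2^{-16}$, then $t+2^{30}t^2\le2^{16}t$ and item 2 follows. If $t>2^{-16}$, item 2 is vacuous. ∎

### 3.4 Thresholds of a Good Model Are Nearly Affine

Let $\Lambda_\theta$ be the span of $\Gamma_\theta\cup\{1\}$.

**Lemma 3.5.** *Let $h,\tilde h:X\to[-1,1]$. Suppose that $\mathsf{dist}(s_jh-\tilde h,W)\le\kappa/24$ for more than $2^{30}$ indices $j$ of type $\theta$. Then some $\ell\in\Lambda_\theta$ satisfies*
$$2\,\mathbb E_Q|h-\ell|+\mathbb E_+|h-\ell|+\mathbb E_-|h-\ell|\le8/21.\tag{4}$$

*Proof.* Throughout this proof, $\mathbb E'$ and $\|\cdot\|$ denote the expectation and the $L_2$ norm conditioned on $x\notin D$. The left side of (4) equals $8\,\mathbb E'[(1-|g|)|h-\ell|]$. Suppose for contradiction that
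$$\Delta:=\min_{\ell\in\Lambda_\theta}\mathbb E'\big[(1-|g|)\,|h-\ell|\big]>1/21.$$
Note that $1-g^2=(1-|g|)(1+|g|)$. By linear programming duality, there is a function $\varphi$ with $|\varphi|\le1/(1+|g|)$ such that
$$\mathbb E'[(1-g^2)\varphi h]=\Delta,\qquad\mathbb E'[(1-g^2)\varphi\ell]=0\quad\text{for all }\ell\in\Lambda_\theta.\tag{5}$$
We use $\varphi$ to build a test for each source, and show that the test succeeds for all but a bounded number of sources.

*The test.* Let $r_j:=s_j-g$. Given $\xi$, the $r_j$ are independent with mean zero. They satisfy
$$|r_j\varphi|\le1,\qquad r_j^2=1-g^2-2gr_j.\tag{6}$$
Fix an index $j$ as in the hypothesis. Choose $w\in W$ with $\mathbb E'|s_jh-\tilde h-w|\le1/24$. By (2), outside $D$ we can write
$$w=w_0+\sum_{i\in J}r_i\ell_i,\qquad\ell_i\in\Lambda_{\theta(i)},$$
where $w_0$ is a function of $\xi$ that is affine in $(q_a)_{a\in A}$ on $Q$. Let
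$$w':=w_0-2g\ell_j+\sum_{i\ne j}r_i\ell_i.$$
By (6),
$$r_j\,(s_jh-\tilde h-w)=(1-g^2)(h-\ell_j)-r_j(gh+\tilde h)-r_jw'.$$
Multiply by $\varphi$, take expectations, and apply (5). This gives
$$\tfrac1{24}\ \ge\ \Delta-\alpha_j-\big|\mathbb E'[\varphi\,r_jw']\big|,\qquad\text{where }\alpha_j:=\big|\mathbb E'[r_j\varphi\,(gh+\tilde h)]\big|.\tag{7}$$

*The size of $r_jw'$.* Let $C:=Q\cup P_+\cup P_-$. On $Q$, the function $w$ is a polynomial of degree at most two in independent uniform signs. On each pole, it is an affine function of independent signs with mean $\pm1/2$. Each of these three regions has conditional probability $1/4$, and $\mathbb E'|w|\le3$. By Lemma A.2,
$$\|w\mathbf 1_C\|^2\le\tfrac{81}4\big(\mathbb E_Q|w|+\mathbb E_+|w|+\mathbb E_-|w|\big)^2\le\tfrac{81}4\cdot12^2=54^2.$$

The function $w'$ does not involve $s_j$, and $1-g^2\le\mathbf 1_C$. Hence $\|r_jw'\|\le\|w'\mathbf 1_C\|$. On $C$ we have $4g^2\le\frac43(1-g^2)$, so $\|2g\ell_j\mathbf 1_C\|^2\le\frac43\|r_j\ell_j\|^2$. The functions $(w-r_j\ell_j)\mathbf 1_C$ and $r_j\ell_j$ are orthogonal, and their sum is $w\mathbf 1_C$ because $r_j=0$ on the ballast. Therefore
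$$\|r_jw'\|\le\|(w-r_j\ell_j)\mathbf 1_C\|+\sqrt{4/3}\,\|r_j\ell_j\|\le\sqrt{7/3}\,\|w\mathbf 1_C\|\le108.\tag{8}$$

*Counting the indices.* For $I\subseteq J$, let $V_I$ be the space of functions of the form $c(\xi)\prod_{i\in I}r_i$. These spaces are mutually orthogonal. Let $\beta_j$ be the norm of the projection of $\varphi$ onto
$$U_j:=\bigoplus_{I\ni j,\ |I|\le2}V_I.$$
Since $r_jw'\in U_j$, inequalities (7) and (8) give
$$\alpha_j+108\beta_j\ge\tfrac1{21}-\tfrac1{24}=\tfrac1{168}.\tag{9}$$

Each $V_I$ occurs in at most two of the $U_j$, so $\sum_j\beta_j^2\le2\|\varphi\|^2\le2$. The $r_j$ are orthogonal with norm at most one, and $|\varphi(gh+\tilde h)|\le1$. Bessel's inequality therefore gives $\sum_j\alpha_j^2\le1$.

So the vector $(\alpha_j+108\beta_j)_j$ has Euclidean norm at most $1+108\sqrt2<154$. At most $(154\cdot168)^2<2^{30}$ indices can satisfy (9), which is a contradiction. ∎

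### 3.5 Decoding an Admissible Answer

*Proof of Lemma 3.4.* Suppose $f$ is good for more than $2^{30}$ indices of type $\theta$. We show that $a(f)\in A_\theta$.

Every function in (2) has mean zero on each pole, so $\mathbf 1_{P_+}-\mathbf 1_{P_-}\perp W$. Apply (3) with $\sigma\equiv1$ to one index for which $f$ is good. Testing against $\mathbf 1_{P_+}-\mathbf 1_{P_-}$ gives
$$\tfrac\kappa4\,\big|1-(\mathbb E_+f-\mathbb E_-f)\big|\le\tfrac\kappa{24}.$$
Hence $\mathbb E_+f-\mathbb E_-f\ge5/6$. For $\tau$ uniform on $[-1,1]$, the mean of $\mathsf{sign}(v-\tau)$ is $v$. So the function $h=h_\sigma$ chosen by the decoder satisfies $\mathbb E_+h-\mathbb E_-h\ge5/6$.

By (3) and Lemma 3.5, there is a function
$$\ell=c_0+\bar c\,\bar q+\sum_{a\in A}c_aq_a,\qquad c_a=0\text{ for }a\notin A_\theta,$$
whose errors $d_Q:=\mathbb E_Q|h-\ell|$ and $d_\pm:=\mathbb E_\pm|h-\ell|$ satisfy
$$2d_Q+d_++d_-\le8/21.\tag{10}$$
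On $P_\pm$, the function $\ell$ takes the constant value $\lambda_\pm:=c_0\pm(\bar c+\sum_ac_a)$. Thus
$$\lambda_+-\lambda_-\ge5/6-d_+-d_-.\tag{11}$$

For every $a\in A$, we have $|\mathbb E_Q[hq_a]-c_a|\le d_Q$. It therefore suffices to find $a$ with $|c_a|>2d_Q$. Such an answer has $|\mathbb E_Q[hq_a]|>d_Q$, while every inadmissible answer has $|\mathbb E_Q[hq_a]|\le d_Q$.

*The setting of Theorem 3.1.* Here $h$ takes values in $\{-1,1\}$, so $\big||\lambda_\pm|-1\big|\le d_\pm$. Consequently,
$$\big||\lambda_+|-|\lambda_-|\big|\le d_++d_-.$$
If $\lambda_+\lambda_-\ge0$, then (10) and (11) give $5/6\le2(d_++d_-)\le16/21$, which is false. So $\lambda_+$ and $\lambda_-$ have opposite signs, and $2|c_0|=|\lambda_++\lambda_-|\le8/21$. In particular, $\cos(\pi c_0)>0$.

On $Q$, we have $\bar q=0$ and the $q_a$ are independent uniform signs. Since $\cos(\pi h)=-1$,
$$\cos(\pi c_0)\prod_{a\in A}\cos(\pi c_a)=\mathbb E_Q\cos(\pi\ell)\le-1+\pi d_Q\le-1+\tfrac{4\pi}{21}<0.$$
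So $\cos(\pi c_a)<0$ for some $a$. For this answer, $|c_a|>1/2>2d_Q$.

*The setting of Theorem 3.2.* Here $\bar c=0$ and at most one $c_a$ is nonzero. By (10) and (11),
$$2\sum_ac_a\ \ge\ \tfrac56-\tfrac8{21}+2d_Q\ >\ \tfrac8{21}+2d_Q\ \ge\ 4d_Q.$$
So some $c_a$ exceeds $2d_Q$. ∎

## 4 Consequences for Sample Complexity

We now apply the theorems to particular tasks. We omit the superscript $\mu$, which is always uniform.

For comparison, consider any finite binary class $S$. A hypothesis consistent with $O(\varepsilon^{-1}\log(|S|/\delta))$ data points has $\ell_1$ error at most $\varepsilon$ with probability $1-\delta$. Its multicalibration error is then at most $\varepsilon$ for every $B$. So at fixed $\varepsilon$ and $\delta$, lower bounds of order $\log|S|$ are the largest possible.

### 4.1 Dependence on the Failure Probability

**Corollary 4.1.** *For every integer $k\ge2$, there are instances with $|S|$ arbitrarily large such that*
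$$\#\mathsf{MC}\big(S,B,0,\tfrac1k\big)=0,\qquad\#\mathsf{MC}\big(S,B,\tfrac1{25},\tfrac1{2k}\big)\ge\log|S|-3\log k-34.$$

*Proof.* Take $\Theta=A=\{1,\dots,k\}$, $A_\theta=A\setminus\{\theta\}$, and $\kappa=1$. All data are erased, so $\mathsf{fail}_n=1/k$ for every $n$. Item 1 of Theorem 3.1 gives the equality. By item 2, failure probability at most $1/(2k)$ requires $2^{n+32}\ge M/(4k^2)$. Substitute $M=|S|/k$. ∎

**Corollary 4.2.** *Let $n_1,\dots,n_m$ be positive integers with $n_{k+1}\ge2n_k$. There is an instance such that, for all $k\le m$ and all $\varepsilon\in[0,1/50]$,*
$$n_k<\#\mathsf{MC}(S,B,\varepsilon,4^{-k-1})\le4n_k.$$

*Proof.* Let $Z=\{0,\dots,m\}$, with $\nu(z\ge r)=1/n_r$ for $1\le r\le m$. A parameter is a pair $\theta=(r,i)$ with $1\le r\le m$ and $1\le i\le4^r$. Set $p_\theta(z)=(-1)^i\,\mathbf 1(z\ge r)$. An answer is a vector $(a_1,\dots,a_m)$ with $1\le a_r\le4^r$. It is admissible for $(r,i)$ if $a_r\ne i$. We claim that
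$$\mathsf{fail}_n(\mathcal T,\tfrac12)=\max_r\,4^{-r}\Big(1-\frac1{2n_r}\Big)^n.$$

For the lower bound, fix $r$ and let $i$ be uniform. When no unerased point has $z\ge r$, the data are independent of $i$. For the upper bound, choose each $a_r$ separately. If some unerased point has $z\ge r$, choose $a_r$ so that $(-1)^{a_r}$ differs from the label of the first such point. Otherwise choose $a_r$ uniformly.

At $n=n_k$, the maximum is at least $2\cdot4^{-k-1}$. At $n=4n_k$, each term with $r>k$ is at most $4^{-k-1}$. Each term with $r\le k$ is at most $4^{-r}e^{-2n_k/n_r}\le4^{-k-1}$, because $n_k/n_r\ge k-r+1$. Now apply Theorem 3.1 with $\kappa=1/2$ and with $M$ so large that $\sqrt{2^{n_m+32}/M}<4^{-m-1}$. ∎

### 4.2 Unions and Randomized Models

Call $(S,B)$ *free* if one fixed deterministic model has multicalibration error $0$ for all $s\in S$.

**Corollary 4.3.** *There are instances $(S,B)$ of each of the following kinds, with $|S|$ arbitrarily large, in which error $1/25$ with probability $3/4$ requires at least $\log|S|-37$ data points, even for randomized models:*

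1. *$S=S_1\cup S_2$, where $(S_1,B)$ and $(S_2,B)$ are free;*
2. *$B=B_1\cup B_2$, where $(S,B_1)$ and $(S,B_2)$ are free.*

*Proof.* For the first kind, apply Theorem 3.2 with $\Theta=A=\{1,2\}$, $A_\theta=\{\theta\}$, and $\kappa=1$. Let $S_\theta$ consist of the sources of type $\theta$. By Claim 3.3, each $(S_\theta,B)$ is free. Since $\mathsf{fail}_n=1/2$, a learner for the union needs $2^{n+32}\ge M/16=|S|/32$.

For the second kind, take a single parameter, $A=\{1,2\}$, and $\kappa=1$. Carry out the construction for Theorem 3.2 twice, with admissible sets $\{1\}$ and $\{2\}$. Both runs have the same $\Omega$, and Lemma A.1 lets us use the same $K$. We obtain free pairs $(S,B_1)$ and $(S,B_2)$ that share their domain, source class, and decoder.

Every model decodes to an answer that is inadmissible in one of the two runs. By Lemma 3.4, it has error at most $1/25$ against $B_1\cup B_2$ for at most $2^{30}$ sources. Summing over the $2^n$ label sequences as in Section 3.3, any learner has average success probability at most $2^{n+30}/|S|$. ∎

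**Corollary 4.4.** *There are instances with $|S|$ arbitrarily large in which one randomized model has multicalibration error $0$ for all $s\in S$, while*
$$\#\mathsf{MC}\big(S,B,\tfrac1{25},\tfrac12\big)\ge\log|S|-34.$$

*Proof.* Apply Theorem 3.1 with $\kappa=1$, a single parameter, and no admissible answer. Then $\mathsf{fail}_n=1$, so a learner needs $2^{n+32}\ge|S|/4$. ∎

### 4.3 No Complexity Measure Characterizes the Task

A *complexity measure* is any assignment of a number $\Phi_\eta(\mu,S,B)\in[0,\infty]$ to every instance and every scale $\eta>0$. It need not be combinatorial or computable.

**Definition 4.1.** A complexity measure $\Phi$ *characterizes* a task if the following two conditions hold.

- **(Upper bound)** For every $\varepsilon>0$ there is $\eta>0$ with this property: on any family of instances with $\Phi_\eta$ bounded, the sample complexity at $(\varepsilon,\delta)$ is bounded for each $\delta>0$.
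- **(Lower bound)** For every $\eta>0$ there are $\varepsilon,\delta>0$ with this property: on any family with bounded sample complexity at $(\varepsilon,\delta)$, the quantity $\Phi_\eta$ is bounded.

It *weakly characterizes* the task if the same conditions hold with $\eta$ in the upper bound also allowed to depend on $\delta$.

This definition allows arbitrary losses in the scale and in the bounds. The three known characterizations in Section 1 all satisfy it.

Every task is weakly characterized by its own sample complexity at $\varepsilon=\delta=\eta$. So the weak notion has content only for measures with some structure. Call $\Phi$ *union-stable* if for every $\eta$ there is $\eta'$ such that bounds on $\Phi_{\eta'}(\mu,S_1,B)$ and $\Phi_{\eta'}(\mu,S_2,B)$ imply a bound on $\Phi_\eta(\mu,S_1\cup S_2,B)$. The metric entropy of $S$ is union-stable, because covers of $S_1$ and $S_2$ together cover their union.

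**Theorem 4.5.** *No complexity measure characterizes distribution-specific realizable multicalibration. No union-stable measure weakly characterizes it, whether models are deterministic or randomized. Both statements hold already for total binary classes under uniform distributions on finite sets.*

*Proof.* Suppose $\Phi$ characterizes the task. Take $\eta$ from the upper bound at $\varepsilon=1/25$, and take $(\varepsilon',\delta')$ from the lower bound at $\eta$. Fix an integer $k\ge\max\{2,1/\delta'\}$. The instances of Corollary 4.1 have sample complexity $0$ at $(\varepsilon',\delta')$, so $\Phi_\eta$ is bounded on them. Their sample complexity at $(1/25,1/(2k))$ must then be bounded, contradicting that corollary.

Now suppose $\Phi$ is union-stable and weakly characterizes the task. By the lower bound, each $\Phi_{\eta'}$ is bounded on the family of all free pairs. Hence each $\Phi_\eta$ is bounded on the unions in item 1 of Corollary 4.3. The upper bound at $(1/25,1/4)$ contradicts that corollary. ∎

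## 5 The Worst Case over Sign Changes

For $h:X\to\{-1,1\}$, let $hB:=\{hb:b\in B\}$. The mutual fat-shattering dimension does not change when $B$ is replaced by $hB$. The cost of multiaccuracy under a fixed marginal can change. If we take the worst case over $h$, then multicalibration again reduces to multiaccuracy, which is characterized by metric entropy. The proof adapts the iteration of Hébert-Johnson et al. (2018), in the form used by Hu and Peale (2023, Algorithm 4).

**Proposition 5.1.** *Let $S,B\subseteq[-1,1]^X$ and $\varepsilon,\delta\in(0,1)$. Define $m(\varepsilon,\delta):=\sup_h\#\mathsf{MA}^{(\mu)}(S,hB,\varepsilon,\delta)$, $T:=\lceil16/\varepsilon^2\rceil$, and $k:=\lceil4/\varepsilon\rceil$. Then*
$$m(\varepsilon,\delta)\le\sup_h\#\mathsf{MC}^{(\mu)}(S,hB,\varepsilon,\delta)\le T\cdot m\Big(\frac\varepsilon4,\frac\delta{T2^k}\Big).$$

*Proof.* The first inequality holds because the multiaccuracy error never exceeds the multicalibration error. The function $m$ is the same for $B$ and for each $hB$, so it suffices to prove the upper bound for $B$ itself.

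Start from $f=0$. In each round, round $f$ to a model $f'$ that has at most $k$ values and satisfies $|f-f'|\le\varepsilon/4$. Draw a fresh batch of data. For each of the at most $2^k$ functions $h=\sigma\circ f'$, run the multiaccuracy learner for $(S,hB)$ on this batch to obtain $\hat s_h$. With probability at least $1-\delta$, all runs in the first $T$ rounds have error at most $\varepsilon/4$. Assume this happens.

Since $\mu$ is known, the learner can check whether $\mathbb E[(\hat s_h-f')hb]\le3\varepsilon/4$ for all these $h$ and all $b\in B$. If so, it outputs $f'$, whose error is at most $\varepsilon$ by (1). Otherwise, a violating pair satisfies $\mathbb E[(s-f)hb]>\varepsilon/4$. The learner then replaces $f$ by $f+\varepsilon hb/4$, clipped to $[-1,1]$. This lowers $\mathbb E[(s-f)^2]$ by more than $\varepsilon^2/16$. That quantity is initially at most $1$, so the learner stops within $T$ rounds. ∎

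## A Helper Lemmas

**Lemma A.1.** *Let $\Omega$ be a finite probability space with positive rational probabilities. Let $W$ be spanned by rational-valued functions on $\Omega$, and let $\zeta>0$. There is a positive integer $K_0$ such that the following holds for every positive multiple $K$ of $K_0$. Let $X$ consist of $K\Pr[\omega]$ copies of each $\omega$, with the uniform distribution. Then for every $\psi:X\to[-2,2]$, some $b\in\{-1,1\}^X$ satisfies*
$$b\perp W\qquad\text{and}\qquad\mathbb E[\psi b]\ge\mathsf{dist}(\psi,W)-\zeta.$$

*Proof.* The polytope $\Pi:=\{c\in[-1,1]^\Omega:c\perp W\}$ has rational vertices. So it contains a finite set $N$ of rational points that is $\zeta/2$-dense in the supremum norm. Choose $K_0$ so that $K_0\Pr[\omega]$ and $K_0\Pr[\omega](1+c(\omega))/2$ are integers for all $\omega\in\Omega$ and $c\in N$.

Call the set of copies of one $\omega$ a *fiber*. A function $X\to[-1,1]$ is orthogonal to $W$ exactly when its vector of fiber averages lies in $\Pi$.

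By linear programming duality, some $b_0:X\to[-1,1]$ satisfies $b_0\perp W$ and $\mathbb E[\psi b_0]=\mathsf{dist}(\psi,W)$. Choose $c\in N$ within $\zeta/2$ of its fiber averages. On each fiber, move the values of $b_0$ in a single direction, staying within $[-1,1]$, until their average is $c(\omega)$. This changes $b_0$ by at most $\zeta/2$ in $L_1$, so it lowers the correlation with $\psi$ by at most $\zeta$.

Now maximize $\mathbb E[\psi b]$ over the polytope of functions $b:X\to[-1,1]$ with fiber averages $c$, and take a maximizing vertex. At a vertex, each fiber has at most one value outside $\{-1,1\}$. The sum of $(1+b)/2$ over each fiber is an integer, so there is no such value. ∎

**Lemma A.2.** *Let $w$ be either a polynomial of degree at most two in independent uniform signs, or an affine function of independent signs with means in $\{-1/2,1/2\}$. Then $\mathbb E[w^2]\le81(\mathbb E|w|)^2$.*

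*Proof.* Hölder's inequality gives $(\mathbb E[w^2])^3\le(\mathbb E|w|)^2\,\mathbb E[w^4]$. So it suffices to show that $\mathbb E[w^4]\le81(\mathbb E[w^2])^2$.

In the first case this follows from Bonami's lemma: a polynomial $w$ of degree at most $d$ in independent uniform signs satisfies $\mathbb E[w^4]\le9^d(\mathbb E[w^2])^2$ (Bonami, 1970; O'Donnell, 2014, Chapter 9).

In the second case, write $w=c+Y$, where $Y$ is a linear combination of the centered signs $r_i$. We have $\mathbb E[r_i^4]=21/16\le3(\mathbb E[r_i^2])^2$. Expanding the fourth power gives $\mathbb E[Y^4]\le3(\mathbb E[Y^2])^2$. Hence $\mathbb E[w^4]\le8c^4+8\,\mathbb E[Y^4]\le24(\mathbb E[w^2])^2$. ∎
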